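# Estimation of Sparse Gaussian Markov Random Fields with the Exact Minimax Constant in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the minimax risk of learning a sparse Gaussian Markov random field, including its leading constant. The field has $p$ variables, its unknown graph has at most $s$ edges and maximum degree $d$, and its precision matrix has eigenvalues in $[1/M,M]$. Given $n$ samples, with $d^2\log p=o(n)$ and $s\le p^{2-\gamma}$, the minimax Kullback–Leibler risk is $(1+o(1))\,(p/2+s\log(p^2/s))/n$ for every fixed $M>1$. The minimax squared Frobenius risk is $4M^2$ times this quantity. Earlier results identify these risks only up to constant factors. We also give a polynomial-time procedure, cSLOPE (certified Sorted L-One Penalized Estimation), which comes arbitrarily close to the constant without knowing $s$ or $d$. It needs no incoherence or minimum signal condition. After a screening step, a semidefinite program sets aside a few candidate edges and certifies that the others behave like small orthogonal groups. A sorted $\ell_1$ penalty is applied to those groups only.

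## 1. Introduction

Learning a Gaussian Markov random field (MRF) with an unknown graph is a basic problem in high-dimensional learning. The learner pays both for estimating the parameters and for locating the edges. We ask how large this price is exactly, and whether an efficient algorithm has to pay more than an inefficient one.

Let $x_1,\dots,x_n$ be independent samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and let $\Theta=\Sigma^{-1}$. The edge set $E$ consists of the pairs $\{i,j\}$, $i\ne j$, with $\Theta_{ij}\neq0$. Let $\mathcal F(s,d,M)$ be the class of precision matrices with at most $s$ edges, degrees at most $d$, and $M^{-1}I\preceq\Theta\preceq MI$. The Kullback–Leibler divergence between two centered fields is
$$
\mathrm{KL}(\Theta,\Theta')=\tfrac12\left(\operatorname{tr}(\Theta^{-1}\Theta')-\log\det(\Theta^{-1}\Theta')-p\right).
$$

Rates of convergence are well studied. The $\ell_1$-penalized likelihood estimator [1] has squared Frobenius error $O((p+s)\log p/n)$ [2]. Estimators based on nodewise regression are analyzed in [3,4]. Minimax rates under matrix norms and entrywise losses are established in [5,6]. These upper and lower bounds differ by constant factors that depend on the parameter class. To our knowledge, the exact constant has not been determined for any unknown-graph class of this kind.

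### Exact Constants and SLOPE

For a $k$-sparse normal mean in dimension $N$ with $k/N\to0$, the minimax squared error is asymptotic to $2\sigma^2k\log(N/k)$ [7], and it can be attained adaptively [8]. SLOPE [9] uses the sorted $\ell_1$-norm
$$
J_\lambda(b)=\sum_j\lambda_j|b|_{(j)},\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,
$$
where $|b|_{(j)}$ is the $j$th largest magnitude. Su and Candès [10] proved that it attains the same constant in regression with independent Gaussian predictors, and left correlated predictors as an open question. Group SLOPE has a similar property for mutually orthogonal groups [11]. Under restricted eigenvalue conditions, SLOPE is optimal up to a constant [12]. For graphical SLOPE, limit distributions are known in fixed dimension [13].

In an MRF, correlation cannot be assumed away, since the Gram matrix is replaced by the operator $B\mapsto\Sigma B\Sigma$. A penalty must suppress the noise on absent edges, and the inverse of this operator then amplifies the bias on present edges. The usual analysis therefore loses powers of $M$.

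In this paper, we show that this loss is avoidable. Put
$$
\ell=\log p,\qquad L=\log(p^2/s),\qquad r=\frac{p/2+sL}{n}.
$$
We prove that (i) the minimax Kullback–Leibler risk is $(1+o(1))r$, whatever the fixed value of $M$, and (ii) an adaptive polynomial-time procedure has loss at most $(1+\delta)r$ with high probability, for any prescribed $\delta>0$.

Several ingredients come from earlier work. Splitting screened variables into connected components is due to [14,15], where the Gram matrix is sparse and the signals are randomly located. We assume neither. Our treatment of small correlations adapts random paving [16] to dependent noise. Our semidefinite program has the form of the one used to construct knockoffs [17]. The new step is to use such a program after screening to decide which coordinates should be left unpenalized.

## 2. cSLOPE (Certified Sorted L-One Penalized Estimation)

An unpenalized coordinate costs about $1/(2n)$ in Kullback–Leibler loss, while an edge that must be searched for costs about $L/n$. We can therefore afford $o(nr)$ extra unpenalized coordinates. We spend them on removing the correlation among the remaining candidates.

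### 2.1. The Linearized Problem

We equip symmetric matrices with the Frobenius inner product. A *coordinate* is an unordered pair $e=\{i,j\}$, possibly with $i=j$. We write $B_e=\sqrt2B_{ij}$ off the diagonal and $B_e=B_{ii}$ on it, so that $\|B\|_F^2=\sum_eB_e^2$. For a set $A$ of coordinates, $B_A$ is $B$ with all other coordinates set to zero. The symbol $\|\cdot\|$ denotes the operator norm, or the Euclidean norm of a vector.

Given a positive definite pilot estimate $\tilde\Theta$, put
$$
\tilde\Sigma=\tilde\Theta^{-1},\qquad \Delta=\Theta-\tilde\Theta,\qquad \Gamma B=\tilde\Sigma B\tilde\Sigma,\qquad \|B\|_\Gamma^2=\langle B,\Gamma B\rangle .
$$
We view $\Gamma$ as a matrix $(\Gamma_{ef})$ indexed by coordinates, with submatrices $\Gamma_{A,A'}$. Direct multiplication gives
$$
\tilde\Theta-\tilde\Theta\Sigma\tilde\Theta=\Delta-\Delta\Sigma\Delta,\qquad
\tilde\Sigma-\Sigma=\Gamma\Delta-\tilde\Sigma\Delta\tilde\Sigma\Delta\Sigma. \tag{1}
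$$
The first identity underlies the de-biased estimator of [18], and we use it for screening. The second turns the estimation of $\Delta$ into a regression problem with Gram matrix $\Gamma$, up to a quadratic remainder.

### 2.2. Connection to the Kullback–Leibler Loss

The quantity $2\,\mathrm{KL}(K,K')$ is the first-order Taylor remainder of $-\log\det$, expanded at $K$ and evaluated at $K'$. The second derivative at $K_0$ in direction $B$ is $\operatorname{tr}(K_0^{-1}BK_0^{-1}B)$, which is monotone in $K_0^{-1}$. Hence, if $K$ and $K'$ lie between $(1-\varepsilon)\tilde\Theta$ and $(1+\varepsilon)\tilde\Theta$, then
$$
\frac{\|K-K'\|_\Gamma^2}{4(1+\varepsilon)^2}\le \mathrm{KL}(K,K')\le\frac{\|K-K'\|_\Gamma^2}{4(1-\varepsilon)^2}. \tag{2}
$$

## 3. Algorithm

The inputs are the data, $M$, and an accuracy $\varepsilon\in(0,1/10]$. We split the sample into batches $0,1,2$ of size $m=\lceil\varepsilon n\rceil$ and batch $3$ of size $n_3=n-3m$. Let $S^{(b)}$ be the average of $x_ax_a^\top$ over batch $b$, and set
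$$
t=\ell^{1/3}/\sqrt m,\qquad \eta=\ell^{-5},\qquad k_0=\lceil\sqrt\ell\,\rceil,\qquad \sigma=\sqrt{2/n_3}.
$$

**Algorithm 1 (cSLOPE).**

1. *Pilot.* Compute $\tilde\Theta$ from batch $0$ (Section 3.3). If its spectrum is not in $[1/(2M),2M]$, return $I$. Let $F_0$ be its support, including the diagonal.

2. *Screening.* For $b=1,2$, let $T^{(b)}=\tilde\Theta-\tilde\Theta S^{(b)}\tilde\Theta$. Put
$$
\mathcal C=\{e\notin F_0:\ |T^{(1)}_e|>2t\ \text{ and }\ |T^{(2)}_e|>2t\},\qquad \mathcal U=F_0\cup\mathcal C.
$$

3. *Grouping.* Let $H$ be the graph on all coordinates that joins $e\ne f$ when $|\Gamma_{ef}|>\eta$. The *groups* are the connected components of the induced graph $H[\mathcal C]$.

4. *Certification.* Over $w_g\in[0,1]$, with $w_g=0$ whenever $|g|\ge k_0$, solve
$$
\min\ \sum_g|g|(1-w_g)\quad\text{subject to}\quad \Gamma_{\mathcal U,\mathcal U}\succeq(1-\varepsilon)\Big(0_{F_0}\oplus\bigoplus_g w_g\Gamma_{g,g}\Big). \tag{3}
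$$
Let $\mathcal G=\{g:w_g\ge1-\varepsilon\}$. Let $F$ be the set of coordinates of $\mathcal U$ that belong to no group of $\mathcal G$.

5. *Fit.* Over symmetric $B$ supported on $\mathcal U$, compute
$$
\hat B=\arg\min_B\ \tfrac12\|B\|_\Gamma^2-\langle\tilde\Sigma-S^{(3)},B\rangle+\sigma J_\lambda\big((\|B_g\|_\Gamma)_{g\in\mathcal G}\big). \tag{4}
$$

6. *Output.* Return the $\|\cdot\|_\Gamma$-projection $\hat\Theta$ of $\tilde\Theta+\hat B$ onto $\{K:(1-\varepsilon)\tilde\Theta\preceq K\preceq(1+\varepsilon)\tilde\Theta\}$.

By construction, Step 4 certifies that
$$
\|h\|_\Gamma^2\ge(1-\varepsilon)^2\sum_{g\in\mathcal G}\|h_g\|_\Gamma^2\qquad\text{for every $h$ supported on }\mathcal U. \tag{5}
$$

### 3.1. Sub-Problem Solvers

After Step 1, the spectrum of $\Gamma$ lies in $[1/\kappa,\kappa]$ with $\kappa=4M^2$. Problem (3) is a semidefinite program of dimension at most $p^2$. Any choice of its free variables in $[0,\kappa^{-2}]$ is feasible, and we only need a feasible point within $1$ of the optimal value. Problem (4) is strongly convex, and Frobenius accuracy $1/n$ suffices. Step 6 clips the eigenvalues of $\tilde\Sigma^{1/2}\hat B\tilde\Sigma^{1/2}$ to $[-\varepsilon,\varepsilon]$. The pilot also uses only convex programs, so the running time is polynomial in $n$ and $p$.

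### 3.2. Choice of $\lambda$

We use
$$
\lambda_j=(1+4\varepsilon)\sqrt{2\log(p^2/j)+2\ell^{2/3}},\qquad 1\le j\le p^2 .
$$
This is a slightly inflated Benjamini–Hochberg sequence. The term $\ell^{2/3}$ pays for the group sizes and for dependence between groups.

### 3.3. Choice of the Pilot

We use the following result of Ren, Sun, Zhang and Zhou [6]. From $m$ samples, scaled Lasso regressions give a symmetric estimate $\Theta^\infty$ without knowledge of $d$. If $d\ell=o(m)$, then with probability tending to one, uniformly over $\mathcal F(s,d,M)$,
$$
\max_{i,j}|\Theta^\infty_{ij}-\Theta_{ij}|\le C_M\max\{d\ell/m,\sqrt{\ell/m}\}. \tag{6}
$$

Put $\tau=\max\{C_M,7M\}\sqrt{\ell/m}$ and
$$
\bar\Theta=\arg\min_{M^{-1}I\preceq K\preceq MI}\ \operatorname{tr}(S^{(0)}K)-\log\det K+\tau\sum_{e\text{ off-diagonal}}|K_e| .
$$
For $i\ne j$, let $\tilde\Theta_{ij}=\Theta^\infty_{ij}\mathbf 1\{|\Theta^\infty_{ij}|>\tau\}$. Let $\tilde\Theta_{ii}$ be the point of $[\Theta_{ii}^\infty-\tau,\Theta_{ii}^\infty+\tau]$ nearest to $\bar\Theta_{ii}$.

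## 4. Analysis

We fix $M>1$ and $\gamma>0$, and let $p\to\infty$ with
$$
1\le s\le\min\{pd/2,\ p^{2-\gamma}\},\qquad d^2\log p=o(n). \tag{7}
$$
In particular, $\gamma\ell\le L\le2\ell$ and $\ell=o(n)$.

**Theorem 1.** *Assume (7), and let $\mathcal L$ be any of the losses*
$$
\mathrm{KL}(\Theta,\hat\Theta),\qquad \mathrm{KL}(\hat\Theta,\Theta),\qquad \|\hat\Theta-\Theta\|_F^2/(4M^2).
$$
*With suprema over $\mathcal F(s,d,M)$ and infima over all estimators of $\Theta$, the following hold for every $\delta>0$.*

*(i) If $\varepsilon$ is small enough in terms of $\delta$, then cSLOPE satisfies $\sup\mathbb P(\mathcal L>(1+\delta)r)\to0$.*

*(ii) $\inf\sup\mathbb P(\mathcal L>(1-\delta)r)\to1$.*

*(iii) $\inf\sup\mathbb E\,\mathcal L=(1+o(1))\,r$.*

The three parts are proved in Sections 4.1–4.3. Upper bounds are proved along an arbitrary sequence of matrices $\Theta$, which gives uniformity. The constants $c,C>0$ may depend on $M,\gamma,\varepsilon$, and inequalities are asserted for large $p$.

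### 4.1. Estimation Error of cSLOPE

Steps 2–6 turn any sufficiently good pilot into an estimate with the right constant. This part needs no bound on the degrees.

**Theorem 2.** *Let $1\le s\le p^{2-\gamma}$ and $\ell=o(n)$. Let $\Theta$ have at most $s$ edges and spectrum in $[1/M,M]$. Suppose that Algorithm 1 is run with a deterministic pilot that has $O(s)$ edges and satisfies*
$$
\|\Delta\|\to0,\qquad \|\Delta\|_F^2=O(r).
$$
*Then*
$$
\|\hat\Theta-\Theta\|_\Gamma^2\le4r\left(\frac{(1+4\varepsilon)^2}{(1-\varepsilon)^2(1-3\varepsilon)}+o_P(1)\right).
$$

We prepare the proof with three lemmas. The first collects standard facts on Gaussian quadratic forms.

**Lemma 1.** *Let $S$ be the sample covariance of $m$ draws from $\mathcal N(0,\Sigma)$. Put $\Xi=S-\Sigma$ and $v(B)=\|\Sigma^{1/2}B\Sigma^{1/2}\|_F$.*

*(a) The variable $\langle\Xi,B\rangle$ is centered, has variance $2v(B)^2/m$, and satisfies*
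$$
\mathbb P\Big(\langle\Xi,B\rangle>2v(B)\big(\sqrt{x/m}+x/m\big)\Big)\le e^{-x}\qquad(x>0).
$$

*(b) Suppose that $v(\sum_{j\le k}c_jB_j)\le\nu\|c\|$ for all $c\in\mathbb R^k$. Then $Q=\frac m2\sum_j\langle\Xi,B_j\rangle^2$ satisfies $\mathbb EQ\le\nu^2k$ and $\operatorname{Var}Q\le\nu^4(15k^2/m+2k)$.*

*Proof.* Diagonalizing $\Sigma^{1/2}B\Sigma^{1/2}$ writes $\langle\Xi,B\rangle$ as $\sum_i a_i(z_i^2-1)$, with independent standard normal $z_i$, $\|a\|=v(B)/\sqrt m$ and $\max_i|a_i|\le v(B)/m$. Part (a) follows from $\log\mathbb Ee^{u(z^2-1)}\le u^2/(1-2|u|)$ for $|u|<1/2$, as in [19].

For (b), write $Q=\|\sum_aY_a\|^2/m$ with $Y_a=(\langle x_ax_a^\top-\Sigma,B_j\rangle/\sqrt2)_j$. These vectors are independent and centered, with covariance $V\preceq\nu^2I$. Thus $\mathbb EQ=\operatorname{tr}V$ and $\operatorname{Var}Q\le\mathbb E\|Y_1\|^4/m+2\operatorname{tr}V^2$. A centered Gaussian quadratic form has kurtosis at most $15$, so $\mathbb E\|Y_1\|^4\le15\nu^4k^2$. ∎

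#### 4.1.1. The Screening Noise

We now work under the assumptions of Theorem 2. By (1), $T^{(b)}=\mu-W^{(b)}$, where
$$
\mu=\Delta-\Delta\Sigma\Delta,\qquad W^{(b)}=\tilde\Theta(S^{(b)}-\Sigma)\tilde\Theta .
$$
Each $W^{(b)}$ is a centered sample covariance of Gaussian vectors with covariance $\Omega=\tilde\Theta\Sigma\tilde\Theta\preceq\omega I$, where $\omega=4M^3$.

Let $N_b$ be the set of off-diagonal coordinates with $|W^{(b)}_e|>t$. The sets $N_1$ and $N_2$ are independent, and Lemma 1 gives
$$
\mathbb P(e\in N_b)\le\rho:=2\exp(-c\ell^{2/3}). \tag{8}
$$
Note that $\rho$ is smaller than every fixed power of $1/\ell$. The events in (8) are dependent. The next lemma shows that $N_b$ still shrinks operator norms, as an independently sampled set would.

**Lemma 2.** *Let $N$ be $N_1$ or $N_2$. Let $v_e$ be deterministic vectors of dimension at most $p^2$, indexed by off-diagonal coordinates. Suppose that $\|\sum_ev_ev_e^\top\|\le\ell^{12}$ and $\max_e\|v_e\|\le b$, where $b\ge\ell^{-5}$. Then with probability at least $1-p^{-3}$,*
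$$
\Big\|\sum_{e\in N}v_ev_e^\top\Big\|^{1/2}\le\ell^2b .
$$

*Proof.* Let $\phi(x)=(2\sqrt2|x|/t-1)_+$. For any $p\times p$ matrix $Z$, define
$$
\Phi(Z)=\sup_{\|y\|=1}\Big(\sum_{i<j}\phi(Z_{ij})^2\langle v_{ij},y\rangle^2\Big)^{1/2},\qquad \Psi=(\Phi-u)_+,\qquad u=\ell^2b/2 .
$$
Both functions are convex, because $\phi$ is convex and nonnegative. If $W$ is the noise matrix that defines $N$, the quantity to be bounded is at most $\Phi(W)$.

*Reduction to independent rows.* Write $W=YY^\top/m-\Omega$, and let $Y'$ be an independent copy of $Y$. The matrices $U=(Y+Y')/\sqrt2$ and $V=(Y-Y')/\sqrt2$ are independent copies of $Y$, and
$$
YY^\top-Y'Y'^\top=UV^\top+VU^\top .
$$
Jensen's inequality and convexity give $\mathbb E\Psi(W)\le\mathbb E\Psi(2UV^\top/m)$. Now add independent $\mathcal N(0,\omega I-\Omega)$ vectors to the columns of $U$ and $V$. A second use of Jensen's inequality gives
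$$
\mathbb E\Psi(W)\le\mathbb E\Psi(Z),\qquad Z_{ij}=2\omega\langle y_i,y'_j\rangle/m,
$$
where all $y_i,y'_j$ are independent standard Gaussian vectors in $\mathbb R^m$.

*Truncation.* Let $\chi_{ij}$ indicate that $\phi(Z_{ij})>0$, $\|y_i\|^2\le2m$ and $\|y_j'\|^2\le2m$. Given $y_i$ with $\|y_i\|^2\le 2m$, the variable $Z_{ij}$ is Gaussian with variance at most $8\omega^2/m$. Decreasing $c$ in (8) if needed, we get
$$
\mathbb E[\chi_{ij}\mid y_i]\le\rho,\qquad \mathbb E[\chi_{ij}\mid y_j']\le\rho .
$$
Outside an event of probability $2pe^{-m/8}+2p^2e^{-c\ell^{5/3}}$, all the squared norms are at most $2m$ and all $\phi(Z_{ij})^2$ are at most $\ell$. In that case
$$
\Phi(Z)^2\le\ell\,\Big\|\sum_iP_i\Big\|,\qquad P_i=\sum_{j>i}\chi_{ij}v_{ij}v_{ij}^\top .
$$

*Two Chernoff bounds.* We use the matrix Chernoff inequality [20]. It applies to independent positive semidefinite $q\times q$ matrices with norms at most $R$, whose expected sum has norm at most $\nu$. For $x\ge2e\nu$, the norm of their sum exceeds $x$ with probability at most $q2^{-x/R}$. In both applications below, $\nu=\rho\ell^{12}\le b^2$.

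Conditionally on $y_i$, the summands of $P_i$ are independent. Hence $\|P_i\|\le50\ell b^2$ except with probability $p^{-32}$. Conditionally on all the $y'_j$, the matrices $P_i\math1\{\|P_i\|\le50\ell b^2\}$ are independent. Their sum has norm at most $2500\ell^2b^2$ except with probability $p^{-32}$.

Since $2500\ell^3b^2\le u^2$, we obtain $\mathbb P(\Phi(Z)>u)\le p^{-20}$. Also $\mathbb E\Phi(Z)^2\le p^2b^2$, because $\mathbb E\phi(Z_{ij})^2\le1$. Cauchy–Schwarz gives $\mathbb E\Psi(Z)\le p^{-9}b$. Therefore $\mathbb P(\Phi(W)>2u)\le\mathbb E\Psi(W)/u\le p^{-3}$. ∎

#### 4.1.2. The Certificate

The next lemma shows that screening discards little signal and that few extra coordinates are left unpenalized.

**Lemma 3.** *We have $\|\Delta-\Delta_{\mathcal U}\|_F=o_P(\sqrt r)$ and $|F|\le p+o_P(nr)$.*

*Proof.* Put $Q=\Delta\Sigma\Delta$, so that $\|Q\|_F\le M\|\Delta\|\|\Delta\|_F=o(\sqrt r)$. The matrix $\Delta-\Delta_{\mathcal U}$ is supported on $E\setminus\mathcal U$. For $e$ in this set,
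$$
|\Delta_e|\le2t+|Q_e|+|W_e^{(1)}|+|W_e^{(2)}| .
$$
The first claim follows, since $st^2=o(r)$ and $\mathbb E\|W_E^{(b)}\|_F^2\le Cs/m=o(r)$.

For the second claim, we construct a feasible point of (3). Define the deterministic sets
$$
\mathcal A=\{e\notin F_0:|\mu_e|>t\},\qquad D_0=F_0\cup\mathcal A,\qquad D_1=\{e\notin D_0:\|\Gamma_{D_0,e}\|>\eta\}.
$$
Then $\mathcal C\setminus\mathcal A\subset N_1\cap N_2$, and
$$
|\mathcal A|\le s+\|Q\|_F^2/t^2=o(nr),\qquad |D_0|=p+o(nr),\qquad |D_1|\le\kappa^2\eta^{-2}|D_0| .
$$
Call a group *clean* if it avoids $\mathcal A\cup D_1$. Let $\mathcal C_0$ be the union of the clean groups.

*Step 1: noise components are small.* Fix a set $A$ of $k_0$ coordinates. If $A\subset N_1$, then
$$
\langle W^{(1)},B\rangle>t\sqrt{k_0}\ge\ell^{7/12}/\sqrt m
$$
for one of the $2^{k_0}$ matrices $B$ with coordinates $\pm k_0^{-1/2}$ on $A$ and zero elsewhere. Lemma 1 with $x=3\ell$ gives $\mathbb P(A\subset N_1)\le2^{k_0}p^{-3}$.

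The degrees of $H$ are at most $\kappa^2/\eta^2$, so $H$ has at most $p^2(e\kappa^2/\eta^2)^{k_0}=p^{2+o(1)}$ connected sets of size $k_0$. With probability tending to one, every component of $H[N_1]$ thus has fewer than $k_0$ elements. The same then holds for every clean group.

*Step 2: few candidates lie outside the clean groups.* Any coordinate outside $D_0$ that is adjacent to $\mathcal A$ belongs to $D_1$. Take an element of $\mathcal C\setminus(\mathcal C_0\cup\mathcal A)$, and a shortest path from it to $\mathcal A\cup D_1$ within its group. This path avoids $\mathcal A$, so it lies in $N_1$ and ends in $D_1$. By Step 1, (8) and Markov's inequality,
$$
|\mathcal C\setminus\mathcal C_0|\le|\mathcal A|+k_0|D_1\cap N_1|=o_P(nr). \tag{9}
$$

*Step 3: the remaining correlations are small in norm.* Let $\Gamma^{\rm s}$ keep the entries of $\Gamma$ of magnitude at most $\eta$ and replace the others by zero. The absolute row sums of $\Gamma-\Gamma^{\rm s}$ are at most $\kappa^2/\eta$, so $\|\Gamma^{\rm s}\|\le\ell^6$.

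For each $f$, apply Lemma 2 to the scalars $v_e=\Gamma^{\rm s}_{ef}$ with $b=\eta$. With probability at least $1-1/p$, all columns satisfy $\|\Gamma^{\rm s}_{N_1,f}\|\le\ell^{-3}$. Condition on batch $1$ and apply Lemma 2 to these columns, with $N=N_2$ and $b=\ell^{-3}$. Separately, apply Lemma 2 with $N=N_1$ and $b=\eta$ to the vectors $v_e=\Gamma_{D_0,e}\mathbf 1\{e\notin D_0\cup D_1\}$. With probability tending to one, we get
$$
\|\Gamma^{\rm s}_{N_1,N_2}\|\le\ell^{-1},\qquad \|\Gamma_{D_0,\,N_1\setminus(D_0\cup D_1)}\|\le\ell^{-3}. \tag{10}
$$

*Step 4: feasibility.* The matrices $\Gamma$ and $\Gamma^{\rm s}$ agree between distinct groups. Moreover, $\mathcal C_0\subset(N_1\cap N_2)\setminus(D_0\cup D_1)$. Each element of $\mathcal U\setminus\mathcal C_0$ lies either in $D_0$, or in both $N_2$ and a group that is not clean. Hence (10) gives $\|\Gamma_{\mathcal C_0,\,\mathcal U\setminus\mathcal C_0}\|\le2/\ell$.

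For $h$ supported on $\mathcal U$, write $h_1=h_{\mathcal C_0}$ and $h_0=h-h_1$. With sums over clean groups, (10) also gives
$$
\Big|\|h_1\|_\Gamma^2-\sum_g\|h_g\|_\Gamma^2\Big|=\Big|\langle h_1,\Gamma^{\rm s}h_1\rangle-\sum_g\langle h_g,\Gamma^{\rm s}h_g\rangle\Big|\le\frac2\ell\|h_1\|_F^2 .
$$
Combining these bounds,
$$
\|h\|_\Gamma^2\ge\sum_g\|h_g\|_\Gamma^2-\frac4\ell\|h_1\|_F^2+\Big(\frac1\kappa-\frac2\ell\Big)\|h_0\|_F^2\ge\Big(1-\frac{4\kappa}\ell\Big)\sum_g\|h_g\|_\Gamma^2 .
$$
So the indicator of the clean groups is feasible for (3), with objective value $|\mathcal C\setminus\mathcal C_0|$. At the computed solution, every group outside $\mathcal G$ contributes at least $\varepsilon|g|$ to the objective. Thus
$$
|F|\le|F_0|+(|\mathcal C\setminus\mathcal C_0|+1)/\varepsilon,
$$
and (9) completes the proof. ∎

#### 4.1.3. The Penalized Fit

*Proof of Theorem 2.* Condition on batches $1$ and $2$, which fixes $\mathcal U$, $\mathcal G$ and $F$. Put
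$$
\beta=\Delta_{\mathcal U},\qquad h=\hat B-\beta,\qquad \Xi=S^{(3)}-\Sigma .
$$
By (1) and Lemma 3, $\tilde\Sigma-S^{(3)}=\Gamma\beta-\Xi+R$ with $\|R\|_F=o_P(\sqrt r)$. Write $\sigma J(B)$ for the penalty in (4). First-order optimality gives
$$
\|h\|_\Gamma^2\le|\langle\Xi,h\rangle|+\sigma\big(J(\beta)-J(\hat B)\big)+o_P(\sqrt r)\,\|h\|_\Gamma . \tag{11}
$$

Let $\Pi$ be the $\Gamma$-orthogonal projection onto the matrices supported on $F$, and let $\Pi^\perp$ be its complement. Put $u_0=\|\Pi h\|_\Gamma$ and $u_1=\|\Pi^\perp h\|_\Gamma$. The matrix $\Pi^\perp h$ is supported on $\mathcal U$ and agrees with $h$ on every group of $\mathcal G$. So (5) gives
$$
\Big(\sum_{g\in\mathcal G}\|h_g\|_\Gamma^2\Big)^{1/2}\le\frac{u_1}{1-\varepsilon}. \tag{12}
$$

Define
$$
\zeta_0=\sup_{B=B_F,\ \|B\|_\Gamma\le1}\frac{\langle\Xi,B\rangle}\sigma,\qquad
\zeta_g=\sup_{B=B_g,\ \|B\|_\Gamma\le1}\frac{\langle\Xi,\Pi^\perp B\rangle}\sigma .
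$$
Since $\Pi^\perp h=\sum_{g\in\mathcal G}\Pi^\perp h_g$, we have
$$
|\langle\Xi,h\rangle|\le\sigma\zeta_0u_0+\sigma\sum_{g\in\mathcal G}\zeta_g\|h_g\|_\Gamma . \tag{13}
$$

*The noise.* As $\|\Delta\|\to0$, we have $\Sigma\preceq(1+\varepsilon)\tilde\Sigma$, and hence $v(B)\le(1+\varepsilon)\|B\|_\Gamma$ for all $B$. Apply Lemma 1(b) to $\Gamma$-orthonormal bases. With Chebyshev's inequality and Lemma 3, this gives
$$
\zeta_0^2\le(1+\varepsilon)^2p+o_P(nr),\qquad \mathbb E\zeta_g^2\le(1+\varepsilon)^2k_0 . \tag{14}
$$

Take an $\varepsilon$-net of the unit sphere in the definition of $\zeta_g$, with at most $(3/\varepsilon)^{k_0}$ points. Apply Lemma 1(a) at each point with $x=\log(p^2/j)+\ell^{2/3}$. Since $\sqrt{x/n_3}\le\varepsilon$ and $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$,
$$
\mathbb P(\zeta_g>\lambda_j)\le qj/p^2,\qquad q=(3/\varepsilon)^{k_0}e^{-\ell^{2/3}}=o(1/\ell).
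$$

We handle dependence between groups as in [21]. Let $j_g$ be the least $j\le p^2$ with $\zeta_g>\lambda_j$, and put $j_g=\infty$ if there is none. Summation by parts gives $\mathbb E[1/j_g]\le q(1+2\ell)/p^2$. If the $j$th largest of the $\zeta_g$ exceeds $\lambda_j$, then $\sum_g1/j_g\ge1$. By Markov's inequality, with probability tending to one,
$$
\zeta_{(j)}\le\lambda_j\qquad\text{for all }j\le|\mathcal G|. \tag{15}
$$

*The penalty.* We use the standard decomposition of the sorted norm; compare [10,12]. Let $g_1,\dots,g_k$ be the groups of $\mathcal G$ with $\beta_g\ne0$, in decreasing order of $\|\beta_g\|_\Gamma$. Each avoids $F_0$ and therefore contains a true edge, so $k\le s$. Let $a_1\ge a_2\ge\cdots$ be the norms $\|h_g\|_\Gamma$ of the other groups.

The norm $J_\lambda$ is the maximum over all assignments of the weights to its arguments. Hence
$$
J(\beta)-J(\hat B)\le\sum_{j\le k}\lambda_j\|h_{g_j}\|_\Gamma-\sum_j\lambda_{k+j}a_j .
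$$
By (15) and the rearrangement inequality, the other groups contribute at most $\sum_j\lambda_ja_j$ to the sum in (13). Cauchy–Schwarz and (12) now give
$$
\sum_{g\in\mathcal G}\zeta_g\|h_g\|_\Gamma+J(\beta)-J(\hat B)\le\frac{\Lambda u_1}{1-\varepsilon},
$$
where
$$
\Lambda=\Big(\sum_{j\le s}\lambda_j^2\Big)^{1/2}+\Big(\sum_{j\le k}\zeta_{g_j}^2\Big)^{1/2}+\Big(\sum_j(\lambda_j-\lambda_{k+j})^2\Big)^{1/2}.
$$
The first sum is at most $2(1+4\varepsilon)^2s(L+1+\ell^{2/3})$. The second is $O_P(sk_0)$ by (14). For the third, $\lambda_j-\lambda_{k+j}\le\log(1+k/j)$, so it is at most $k\int_0^\infty\log^2(1+1/x)\,dx=O(s)$. Thus
$$
\Lambda^2\le\big((1+4\varepsilon)^2+o_P(1)\big)\,2sL .
$$

Substitute these bounds into (11) and use $u_0^2+u_1^2=\|h\|_\Gamma^2$. We obtain
$$
\|h\|_\Gamma\le\sigma\big(\zeta_0^2+\Lambda^2/(1-\varepsilon)^2\big)^{1/2}+o_P(\sqrt r).
$$
The convex set in Step 6 contains $\Theta$, so $\|\hat\Theta-\Theta\|_\Gamma\le\|h\|_\Gamma+\|\Delta-\beta\|_\Gamma$. Finally, $\sigma^2(p+2sL)=(1+o(1))\,4r/(1-3\varepsilon)$. The theorem follows from (14) and Lemma 3. ∎

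#### 4.1.4. The Pilot

**Lemma 4.** *Under (7), $\mathbb E\|\bar\Theta-\Theta\|_F^4\le Cr^2$. With probability tending to one, $\tilde\Theta$ has at most $s$ edges and*
$$
\|\Delta\|\le2\tau(d+1)=o(1),\qquad \|\Delta\|_F^2\le8s\tau^2+\|\bar\Theta-\Theta\|_F^2 .
$$

*Proof.* Put $h=\bar\Theta-\Theta$ and $\Xi=S^{(0)}-\Sigma$, and let $\bar E$ be $E$ together with the diagonal. On the constraint set, $-\log\det$ is $M^{-2}$-strongly convex. Comparing the objective at $\bar\Theta$ and $\Theta$ gives
$$
\frac{\|h\|_F^2}{2M^2}\le|\langle\Xi,h\rangle|+\tau\sum_{e\in E}|h_e|-\tau\sum_{e\notin\bar E}|h_e| .
$$
Therefore
$$
\|h\|_F\le2M^2\Big(\|\Xi_{\bar E}\|_F+\tau\sqrt s+\Big(\sum_e(|\Xi_e|-\tau)_+^2\Big)^{1/2}\Big).
$$
Lemma 1 gives $\mathbb E\Xi_e^8\le Cm^{-4}$ and $\mathbb P(|\Xi_e|>\tau)\le p^{-8}$. The three terms thus have fourth moments at most $C(p+s)^2/m^2$, $Cs^2\ell^2/m^2$ and $C/m^2$. Each is $O(r^2)$.

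On the event (6), every entry of $\Theta^\infty-\Theta$ has magnitude at most $\tau$. Then $\tilde\Theta$ has no false edge, all entries of $\Delta$ have magnitude at most $2\tau$, and $|\Delta_{ii}|\le|h_{ii}|$. The remaining claims follow. ∎

*Proof of Theorem 1(i).* Fix $A>0$ and condition on batch $0$. On the event of Lemma 4, intersected with $\{\|\Delta\|_F^2\le Ar\}$, Theorem 2 applies uniformly, because it holds along every such sequence of pilots. This event has probability at least $1-C/A-o(1)$, and $A$ is arbitrary. So the conclusion of Theorem 2 holds for the random pilot.

Both Kullback–Leibler bounds follow from (2). The Frobenius bound follows from $\|B\|_F\le\|\tilde\Theta\|\,\|B\|_\Gamma$ and $\|\tilde\Theta\|\le M+o_P(1)$. ∎

### 4.2. The Lower Bound

We prove Theorem 1(ii) by placing a prior near the identity. Here $\varepsilon>0$ is an arbitrary small constant. Put
$$
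k=\lfloor(1-\varepsilon)s\rfloor,\qquad a=\sqrt{2(1-\varepsilon)L/n}.
$$
If $s\ge p/\sqrt\ell$, let $V_1$ contain all vertices. In this case $p=o(nr)$. Otherwise, let $V_1$ contain the first $\lceil p\ell^{-1/4}\rceil$ vertices. Let $V_2$ be the complement of $V_1$. In both cases,
$$
2|V_2|+4kL\ge(1-\varepsilon-o(1))\,4nr . \tag{16}
$$

Call a graph on $V_1$ *admissible* if its degrees are at most $d$. An admissible graph with fewer than $k$ edges has at least $|V_1|-2k/d\ge\varepsilon|V_1|$ vertices of degree below $d$. Since $k\le p^{2-\gamma}$, there are at least $p^2/\ell$ edges whose addition keeps it admissible. In particular, admissible graphs with $k$ edges exist.

Draw one uniformly, and let $A$ be its $p\times p$ adjacency matrix. Set $u_i=0$ on $V_1$. For $i\in V_2$, draw $u_i$ independently from the density $U^{-1}\cos^2(\pi u/(2U))$ on $[-U,U]$, where $U=\pi/\sqrt\varepsilon$. This density has Fisher information $\varepsilon$. Our prior is the law of
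$$
\Theta=I+aA+\operatorname{diag}(u)/\sqrt n .
$$
By (7), $\|\Theta-I\|\le ad+U/\sqrt n\to0$. Hence $\theta\Theta\in\mathcal F(s,d,M)$ for every fixed $\theta\in(1/M,M)$.

Below, $\hat\Theta$ is any estimator, which we may take to be symmetric. Probabilities include the prior, and all bounds are uniform in $\hat\Theta$.

#### 4.2.1. Off-Diagonal Entries

We show that, with probability tending to one,
$$
\sum_{i\ne j}(\hat\Theta_{ij}-\Theta_{ij})^2\ge2(1-\varepsilon)^3ka^2=(1-\varepsilon)^4\,\frac{4kL}n . \tag{17}
$$

We may assume $k\ge1$. Choose a uniformly random edge $e_*$, and let $\Theta'$ be $\Theta$ with that edge deleted. Given $\Theta'$, the edge $e_*$ is uniform on the set $\mathcal E$ of admissible additions, and $|\mathcal E|\ge p^2/\ell$.

For $e\in\mathcal E$, let $Z_e$ be the likelihood ratio of the model with $e$ added against the model $\Theta'$. Let $\bar Z$ be the average of the $Z_e$. Given the data and $\Theta'$, the posterior probability of $e$ is $\pi_e=Z_e/(|\mathcal E|\bar Z)$. With $S$ the covariance of the whole sample,
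$$
\log Z_{e_*}=n\,\mathrm{KL}(\Theta,\Theta')-\tfrac n2\langle S-\Sigma,\Theta-\Theta'\rangle .
$$
By (2) with $\tilde\Theta=I$ and a vanishing tolerance, the first term is $(1+o(1))na^2/2=(1-\varepsilon+o(1))L$. By Lemma 1, the second is centered with variance $O(L)$. So $\log Z_{e_*}\le(1-\varepsilon/2)L$ with probability tending to one.

Given $\Theta'$, the data have density $\bar Z$ with respect to the model $\Theta'$. Thus $\mathbb P(\bar Z\le1/\ell)\le1/\ell$. With probability tending to one, therefore,
$$
\pi_{e_*}\le\delta_p/s,\qquad \delta_p=\ell^2e^{-\varepsilon L/2}\to0 .
$$

Let $\hat E=\{\{i,j\}:i\ne j,\ |\hat\Theta_{ij}|>\varepsilon a\}$. Conditioning on the data and $\Theta'$ gives
$$
\mathbb P\big(e_*\in\hat E,\ |\hat E|\le(1+\varepsilon^{-2})k\big)\le\mathbb P(\pi_{e_*}>\delta_p/s)+(1+\varepsilon^{-2})\delta_p\to0 .
$$
By Markov's inequality, one of two cases holds with probability tending to one. If $|\hat E|>(1+\varepsilon^{-2})k$, then at least $k/\varepsilon^2$ non-edges have error above $\varepsilon a$. Otherwise $|\hat E\cap E|\le\varepsilon k$, and at least $(1-\varepsilon)k$ edges have error at least $(1-\varepsilon)a$. Both cases give (17).

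#### 4.2.2. Diagonal Entries

Suppose that $V_2$ is nonempty, so that $|V_2|\to\infty$. Its vertices are isolated. Given the data, the $u_i$ are therefore independent. Their posterior variances are independent, identically distributed and at most $U^2$.

The sample carries Fisher information $1/2+o(1)$ about $u_i$. The van Trees inequality [22] bounds the Bayes squared error below by the reciprocal of the expected sample information plus the prior information. So each posterior variance has mean at least $1/(1/2+\varepsilon+o(1))$.

Let $\hat u_i$ be $\sqrt n(\hat\Theta_{ii}-1)$ clipped to $[-U,U]$. Given the data, the variables $(\hat u_i-u_i)^2$ are independent and bounded, and their means are at least the posterior variances. Apply Chebyshev's inequality first conditionally, and then to the posterior variances. With probability tending to one,
$$
\sum_{i\in V_2}(\hat\Theta_{ii}-\Theta_{ii})^2\ge(2-5\varepsilon)|V_2|/n . \tag{18}
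$$

*Proof of Theorem 1(ii).* By (16)–(18), $\|\hat\Theta-\Theta\|_F^2\ge(1-6\varepsilon)4r$ with probability tending to one. Rescaling the prior by $\theta=(1-\varepsilon)M$ proves the Frobenius statement, as $\varepsilon$ is arbitrary.

For the other two losses, take $\theta=1$. The prior is supported in $\mathcal K=\{K:(1-\varepsilon)I\preceq K\preceq(1+\varepsilon)I\}$. Both $\mathcal K$ and its image under inversion are compact and convex. If $D$ is the Bregman divergence of $-\log\det$, then
$$
2\,\mathrm{KL}(\hat\Theta,\Theta)=D(\Theta,\hat\Theta),\qquad 2\,\mathrm{KL}(\Theta,\hat\Theta)=D(\Theta^{-1},\hat\Theta^{-1}).
$$
The minimizer $B'$ of $D(\cdot,B)$ over a compact convex set satisfies $D(K,B)\ge D(K,B')$ for every $K$ in that set. For either loss, we may thus assume $\hat\Theta\in\mathcal K$. Then (2) with $\tilde\Theta=I$ gives $\mathcal L\ge\|\hat\Theta-\Theta\|_F^2/(4(1+\varepsilon)^2)$, which completes the proof. ∎

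### 4.3. Expected Loss

*Proof of Theorem 1(iii).* The lower bound follows from part (ii). For the upper bound, the estimator may depend on $s$. Fix a large $A$. Output the cSLOPE estimate $\hat\Theta$ if $\|\hat\Theta-\bar\Theta\|_F^2\le Ar$, and output $\bar\Theta$ otherwise.

The output always has spectrum in $[1/(4M),4M]$, so each loss is at most $C$ times its squared Frobenius error. Put $X=\|\bar\Theta-\Theta\|_F^2/r$. By Lemma 4, $\mathbb EX^2\le C$.

Let $\mathcal B$ be the event that all three losses of $\hat\Theta$ are at most $(1+\delta)r$. By part (i), $\mathbb P(\mathcal B)\to1$ for small enough $\varepsilon$. Outside $\mathcal B$, the loss of the output is at most $C(A+X)r$, which contributes $o(r)$ to the expectation. On $\mathcal B$, the output is $\hat\Theta$ unless $X\ge A/4$, and that case contributes at most $Cr\,\mathbb E[X\mathbf 1\{X\ge A/4\}]\le Cr/A$.

The risk is therefore at most $(1+\delta+C/A+o(1))r$. Let $A\to\infty$ and then $\delta\to0$. ∎

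## 5. Conclusions

We determined the minimax risk of sparse Gaussian MRFs to first order. In Kullback–Leibler loss, each variable costs $1/(2n)$ and each unknown edge costs $\log(p^2/s)/n$. Neither a fixed condition number, nor unknown sparsity, nor a restriction to polynomial time changes these constants in the high-probability bound.

Our guarantees are asymptotic, and the error terms in the proof decay slowly. The upper bound uses the condition $d^2\log p=o(n)$ only to obtain the pilot required by Theorem 2. We do not know whether the same constant is attainable in polynomial time for degrees between $\sqrt{n/\log p}$ and $n/\log p$, where the linearization can fail. It would also be useful to extend the certificate to discrete MRFs.

## References

1. Yuan, M.; Lin, Y. Model selection and estimation in the Gaussian graphical model. *Biometrika* **2007**, *94*, 19–35.
2. Rothman, A.J.; Bickel, P.J.; Levina, E.; Zhu, J. Sparse permutation invariant covariance estimation. *Electron. J. Stat.* **2008**, *2*, 494–515.
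3. Meinshausen, N.; Bühlmann, P. High-dimensional graphs and variable selection with the Lasso. *Ann. Stat.* **2006**, *34*, 1436–1462.
4. Yuan, M. High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* **2010**, *11*, 2261–2286.
5. Cai, T.T.; Liu, W.; Zhou, H.H. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Stat.* **2016**, *44*, 455–488.
6. Ren, Z.; Sun, T.; Zhang, C.-H.; Zhou, H.H. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Stat.* **2015**, *43*, 991–1026.
7. Donoho, D.L.; Johnstone, I.M.; Hoch, J.C.; Stern, A.S. Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* **1992**, *54*, 41–81.
8. Abramovich, F.; Benjamini, Y.; Donoho, D.L.; Johnstone, I.M. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Stat.* **2006**, *34*, 584–653.
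9. Bogdan, M.; van den Berg, E.; Sabatti, C.; Su, W.; Candès, E.J. SLOPE—Adaptive variable selection via convex optimization. *Ann. Appl. Stat.* **2015**, *9*, 1103–1140.
10. Su, W.; Candès, E. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Stat.* **2016**, *44*, 1038–1068.
11. Brzyski, D.; Gossmann, A.; Su, W.; Bogdan, M. Group SLOPE—Adaptive selection of groups of predictors. *J. Am. Stat. Assoc.* **2019**, *114*, 419–433.
12. Bellec, P.C.; Lecué, G.; Tsybakov, A.B. Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Stat.* **2018**, *46*, 3603–3642.
13. Hejný, I.; Bonaccolto, G.; Kremer, P.; Paterlini, S.; Bogdan, M.; Wallin, J. Asymptotic theory for graphical SLOPE: Precision estimation and pattern convergence. *arXiv* **2026**, arXiv:2604.12771.
14. Ji, P.; Jin, J. UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Stat.* **2012**, *40*, 73–103.
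15. Jin, J.; Zhang, C.-H.; Zhang, Q. Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **2014**, *15*, 2723–2772.
16. Tropp, J.A. The random paving property for uniformly bounded matrices. *Studia Math.* **2008**, *185*, 67–82.
17. Barber, R.F.; Candès, E.J. Controlling the false discovery rate via knockoffs. *Ann. Stat.* **2015**, *43*, 2055–2085.
18. Janková, J.; van de Geer, S. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* **2015**, *9*, 1205–1229.
19. Laurent, B.; Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* **2000**, *28*, 1302–1338.
20. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
21. Benjamini, Y.; Yekutieli, D. The control of the false discovery rate in multiple testing under dependency. *Ann. Stat.* **2001**, *29*, 1165–1188.
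22. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
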